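\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Eb{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\Rb{\mathbb{R}}
\def\Xc{\mathcal{X}}
\def\Pc{\mathcal{P}}
\def\Ec{\mathcal{E}}
\def\TSP{\mathsf{TSP}}
\def\TSPD{\mathsf{TSPD}}
\def\Half{\mathsf{H}}
\DeclareMathOperator{\Var}{Var}

\title{Fast-Drone Asymptotics for the\\ Traveling Salesman Problem with Drone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ uniform customers in the unit square, the optimal makespan of the Euclidean Traveling Salesman Problem with Drone (TSPD) is asymptotic to $\beta_\TSPD(\alpha)\sqrt n$. Here $\alpha\ge1$ is the relative speed of the drone, the truck revisits no customer, and each flight serves one customer between two distinct truck stops. We identify the best possible speed-independent lower bound on $\beta_\TSPD(\alpha)$. It is the constant $\beta_\infty$ of the shortest cycle through half of the customers, and it lies between $0.2149$ and $0.4405$; the previous lower bound was $0.1468$. No finite speed attains it: the excess $\beta_\TSPD(\alpha)-\beta_\infty$ is $\Omega(\alpha^{-3})$, although it is $o(1/\alpha)$. Its exact order remains open. For large even $n$ and $C\sqrt{n/\log\log n}\le\alpha\le n$, we obtain matching bounds: the expected excess of the makespan over the shortest such cycle is $\Theta(\sqrt n\,\alpha^{-3})$. For even $n$, the speed beyond which a faster drone is useless has order $\sqrt n$ in probability.
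\end{abstract}

\section{Introduction}

In the Traveling Salesman Problem with Drone (TSPD), a truck carries a drone that leaves it at one customer, serves a second, and rejoins it at a third \citep{murray,agatz}. \citet*{lee} recently proved an analogue of the theorem of \citet{bhh} for this problem. We state it for Euclidean distances, truck speed one, and drone speed $\alpha$.

\begin{theorem}[\citealt{lee}]\label{thm_lee}
Let $\Xc_n$ consist of $n$ independent uniform points of $[0,1]^2$. For each $\alpha\ge1$, the optimal makespan satisfies
\[
\lim_{n\to\infty}\frac{\TSPD_\alpha(\Xc_n)}{\sqrt n}=\beta_\TSPD(\alpha)
\]
almost surely and in expectation, where $\beta_\TSPD(\alpha)$ is a constant.
\end{theorem}

The same authors showed that
\begin{equation}\label{eq_known}
\beta_\TSPD(\alpha)\ge\max\left\{\frac5{4(\alpha+2)},\frac1{e\sqrt{2\pi}}\right\},
\qquad
\limsup_{\alpha\to\infty}\beta_\TSPD(\alpha)\le\frac1{\sqrt2}.
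\end{equation}
To our knowledge, these bounds have not been improved. The term $1/(e\sqrt{2\pi})\approx0.1468$ says that no drone, however fast, can make the truck's contribution negligible. We ask how far this term can be raised, and how fast the drone must be before its speed stops mattering.

The closest earlier work concerns tours through a subset of random points. \citet{lee} observed that the truck visits at least half of the customers, and applied the $k$-TSP estimate of \citet{blanchard}. We call a shortest cycle through half of the customers a \emph{half-tour} and denote its length by $\Half(\Xc_n)$. \citet{aldous} proved that $\Half(\Xc_n)/\sqrt n$ converges in $L^2$ to a positive constant, which we call $\beta_\infty$; it is $c(1/2)/2$ in their notation. These results do not address the cost of synchronizing such a cycle with a drone. When the vehicles may meet anywhere along the route, the behavior is different, and the gain from the drone grows like $\sqrt\alpha$ \citep{carlsson}.

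We prove three results. First, for absolute constants $c,C>0$,
\begin{equation}\label{eq_main}
\frac c{\alpha^3}\le\beta_\TSPD(\alpha)-\beta_\infty\le\frac C{\alpha\sqrt{\log\log\alpha}},
\end{equation}
where the lower bound holds for $\alpha\ge1$ and the upper bound for $\alpha\ge3$. Thus the speed-independent term in \eqref{eq_known} can be raised to $\beta_\infty$ and no further. A term of order $\alpha^{-3}$ can then be added, but a term of order $1/\alpha$ cannot. We also show that $0.2149<\beta_\infty\le0.4405$.

Second, the exponent three is exact when the drone is fast relative to the size of the instance. For a suitable constant $C_*$, large even $n$, and $C_*\sqrt{n/\log\log n}\le\alpha\le n$,
\begin{equation}\label{eq_sharp}
\Eb[\TSPD_\alpha(\Xc_n)-\Half(\Xc_n)]=\Theta\big(\sqrt n\,\alpha^{-3}\big).
\end{equation}
Third, for even $n$, the speed at which the makespan of an instance stops decreasing has order $\sqrt n$ in probability.

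The lower bounds come from pairs of customers so close that the drone cannot finish a flight while the truck drives between them. The difficulty is that the truck may skip such a pair or visit its members at different times. The upper bounds require the half-tour to be evenly spread, so that the skipped customers are within reach of the drone. We prove this by adapting the rounding argument of \citet{imry} and \citet{aizenman} for disordered spin systems, following the quantitative versions of \citet{chatterjee} and \citet{dario}. Both directions use prescribed local point configurations, a device applied to the TSP by \citet{steinerberger} and \citet{frieze}.

Section~\ref{sec_prelim} sets up the model and tools, and Section~\ref{sec_half} studies the half-tour. The upper bounds are in Section~\ref{sec_upper} and the lower bounds in Section~\ref{sec_lower}. Section~\ref{sec_conseq} draws consequences, and Section~\ref{sec_end} describes what remains open.

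\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A \emph{cycle} $\Gamma$ is a cyclically ordered set of distinct points, possibly empty. It has length $\ell(\Gamma)$ and $|\Gamma|$ vertices, of which $|\Gamma\cap Q|$ lie in the region $Q$. A closed curve through a set of points can always be shortcut to a cycle on that set. Unless stated otherwise, $n$ is even and sufficiently large.

\section{Preliminaries}\label{sec_prelim}

We recall the model and collect the estimates used for both the upper and the lower bounds.

\subsection{The TSPD and the Half-Tour}

We use the formulation of \citet{lee}. The truck follows a cycle through some of the customers. This cycle is divided into paths with distinct endpoints, called \emph{rings}. Each remaining customer is assigned to a ring as its \emph{drone node}, with at most one per ring. A ring from $x$ to $y$ with truck length $t$ and drone node $z$ costs
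\[
\max\Big\{t,\ \frac1\alpha\big(\|x-z\|+\|z-y\|\big)\Big\},
\]
and a ring without a drone node costs $t$. A \emph{triangle ring} has one truck edge and a drone node. The makespan $\TSPD_\alpha$ is the least total cost. There are at most as many rings as truck stops, so $\Half\le\TSPD_\alpha\le\TSP$.

In the proofs we dilate the unit square to $\Lambda=[0,L]^2$, where $L=\sqrt n$. We write $\Xc=\{X_1,\dots,X_n\}$ for the dilated customers and put
\[
M=\sqrt n\,\TSPD_\alpha(\Xc_n),\qquad H=\sqrt n\,\Half(\Xc_n).
\]
By \citet{few}, every subset of $\Xc$ has a cycle of length at most $2n$.

An event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-p})$ for every $p$. Let $\Pc$ be a Poisson process of intensity one on $\Lambda$. Since $\Pb(|\Pc|=n)\ge c/\sqrt n$, such statements transfer from $\Pc$ to $\Xc$.

\subsection{Prize-Collecting Cycles}

For $\lambda\in\Rb$, the \emph{$\lambda$-profit} of a cycle is $\lambda|\Gamma|-\ell(\Gamma)$. Let $G_\lambda(S)$ be the largest $\lambda$-profit of a cycle with vertices in $S$. It is convex in $\lambda$ and vanishes for $\lambda\le0$. Adding a point to $S$ raises it by an amount between $0$ and $|\lambda|$.

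We use a standard cutting operation \citep{karp,yukich}. Let $Q$ be a rectangle. To the part of a cycle $\Gamma$ inside $Q$, add $\partial Q$ and double some boundary arcs to make all degrees even. If $\Gamma$ lies inside $Q$, join it to $\partial Q$ by a doubled segment. This gives one closed curve containing $\partial Q$ and the vertices of $\Gamma$ in $Q$, at an extra cost of at most twice the perimeter. If $\Gamma$ has a vertex in $Q$, the part outside $Q$ can be closed up in the same way.

Conversely, cycles in the squares of a grid can be joined along the doubled grid lines. Hence, if a square containing $S$ is divided into $K^2$ squares $Q$ of side $r$, then
\begin{equation}\label{eq_add}
\Big|G_\lambda(S)-\sum_QG_\lambda(S\cap Q)\Big|\le CK^2r.
\end{equation}

\begin{lemma}\label{lem_g}
There is a convex function $g$, with $g(\lambda)=0$ for $\lambda\le0$ and $g(\lambda)\ge\lambda-2$, such that the following hold for $|\lambda|\le8$ and every square $Q\subseteq\Lambda$ of side $r$.
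\begin{itemize}
\item[(a)] The function $\gamma_\lambda(\mu)=\sqrt\mu\,g(\lambda\sqrt\mu)$ is convex. If $S$ is a Poisson process of intensity $\mu$ on $Q$, then
\[
|\Eb G_\lambda(S)-r^2\gamma_\lambda(\mu)|\le Cr,\qquad \Var G_\lambda(S)\le\lambda^2\mu r^2.
\]
\item[(b)] For $u\ge0$, we have $\Pb\big(|G_\lambda(\Xc\cap Q)-r^2g(\lambda)|>uL\big)\le Ce^{-cu^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For any real $\lambda$, let $r^2a(r)$ be the mean in (a) when $\mu=1$. It increases with $r$, and \eqref{eq_add} gives $|a(Kr)-a(r)|\le C/r$ for every integer $K\ge1$. Therefore $a(r)$ has a limit $g(\lambda)$, and $|a(r)-g(\lambda)|\le C/r$. Dilation by $\sqrt\mu$ gives the mean for general $\mu$. The variance bound is the Poincar\'e inequality for Poisson processes.

As $g$ is convex and $g(0)=0$, it is a supremum of functions $a\lambda-b$ with $b\ge0$. Thus $\gamma_\lambda$ is a supremum of the convex functions $a\lambda\mu-b\sqrt\mu$.

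Replacing $\Pc$ by $\Xc$ changes the mean by at most $|\lambda|\,\Eb\big||\Pc|-n\big|\le8L$, so (b) follows from the bounded differences inequality. Finally, $G_\lambda(\Xc)\ge\lambda n-2n$, and the same comparison of means gives $g(\lambda)\ge\lambda-2$.
\end{proof}

\subsection{Deleting and Inserting Customers}

Put $\Delta(u,v)=\|u\|+\|v\|-\|u-v\|$. Deleting a vertex $x$ with neighbors $y,y'$ shortens a cycle by $\Delta(y-x,y'-x)$, the \emph{detour} of $x$. Lengthening $u$ or $v$ cannot decrease $\Delta$. Consequently,
\begin{equation}\label{eq_angle}
\Delta(u,v)\ge2m\big(1-\sin(\varphi/2)\big)
\end{equation}
whenever $\|u\|,\|v\|\ge m$ and the angle between $u$ and $v$ is at most $\varphi\le180^\circ$.

\begin{lemma}\label{lem_exchange}
There are constants $\delta_0\in(0,1]$ and $\delta_1>0$ for which the following hold with overwhelming probability.
\begin{itemize}
\item[(a)] Every cycle in $\Xc$ with at least $n/4$ vertices and length at most $3n$ has a vertex with detour at least $\delta_0$.
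\item[(b)] For every $S\subset\Xc$ with $n/4\le|S|\le3n/4$, some customer outside $S$ is within distance $\delta_1$ of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $j=\lfloor n/10\rfloor$. If (a) fails, there is a path with $2j$ edges and length at most $3n$ whose interior detours are all below $\delta_0$. Grouping the edges in pairs, we bound the expected number of such paths by $ne^{3n}I^j$, where
\[
I=\int_{\Rb^2}\int_{\Rb^2}e^{-\|u\|-\|v\|}\,\mathbf 1\{\Delta(u,v)<\delta_0\}\,du\,dv.
\]
By dominated convergence, $I\to0$ as $\delta_0\to0$. A small $\delta_0$ makes the bound exponentially small.

For (b), join points at distance at most $\delta_1$. For a large fixed $\delta_1$, the resulting graph on $\Pc$ has a component with at least $0.8n$ vertices, except with probability $e^{-cL}$ \citep[see also][Chapter~10]{penrose}; this is due to \citet{pisztora}. In $\Xc$, a component of this size meets both $S$ and its complement.
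\end{proof}

\section{The Half-Tour}\label{sec_half}

We first estimate the length of the half-tour, and then show that it visits about half of the customers in every large subsquare.

\subsection{The Length of the Half-Tour}

\begin{lemma}\label{lem_H}
We have $\beta_\infty=\max_\lambda\{\lambda/2-g(\lambda)\}$. Moreover,
\[
|\Eb H-\beta_\infty n|\le CL,\qquad \Pb(H>\beta_\infty n+uL)\le Ce^{-cu^2}\quad(u\ge0).
\]
\end{lemma}

\begin{proof}
Denote the maximum by $b\ge0$. It suffices to prove the estimates with $b$ in place of $\beta_\infty$. The function $\phi(\lambda)=\lambda n/2-G_\lambda(\Xc)$ is concave and piecewise linear, and $H\ge\max\phi$. Thus $\Eb H\ge bn-CL$ by Lemma~\ref{lem_g}(b).

At a maximizer $\lambda$ of $\phi$, there are cycles $\Gamma_1,\Gamma_2$ of largest $\lambda$-profit with $|\Gamma_1|\le n/2\le|\Gamma_2|$. Sweep a vertical line across $\Lambda$, and select the vertices of $\Gamma_2$ on its left and those of $\Gamma_1$ on its right. Their number changes by at most one at a time, so at some position it equals $n/2$. Cut both cycles there and recombine the pieces crosswise. The two new cycles have total profit at least $2G_\lambda(\Xc)-CL$, and neither has profit above $G_\lambda(\Xc)$. One of them has $n/2$ vertices, which gives
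\begin{equation}\label{eq_dual}
H\le\max\phi+CL.
\end{equation}

Since $H\le2n$, it suffices to consider $1\le u\le2L$. Let $\bar\phi(\lambda)=n(\lambda/2-g(\lambda))$. The set where $\bar\phi\ge bn-uL$ is an interval $[\lambda_-,\lambda_+]\subseteq[-4,8]$, with equality at the endpoints. At its midpoint $\lambda_0$, concavity gives $\bar\phi(\lambda_0)\ge bn-uL/2$. Except with probability $Ce^{-cu^2}$, we have $|\phi-\bar\phi|\le uL/5$ at these three points. Then $\phi(\lambda_0)>\phi(\lambda_\pm)$, so $\phi$ is maximized within the interval, and concavity yields
\[
\max\phi\le2\phi(\lambda_0)-\min\{\phi(\lambda_-),\phi(\lambda_+)\}\le bn+2uL.
\]
With \eqref{eq_dual}, this proves the tail bound. Integrating it gives $\Eb H\le bn+CL$.
\end{proof}

\subsection{Equidistribution}

Fix a maximizer $\lambda_*$ in Lemma~\ref{lem_H}. Since $\beta_\infty>0$, we have $0<\lambda_*\le4$. Put
\[
\omega(\sigma)=g(\lambda_*+\sigma)-g(\lambda_*)-\sigma/2\ \ge0.
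\]
A corner of $g$ at $\lambda_*$ would allow the half-tour to be dense in some regions and sparse in others. The next lemma excludes this by the Imry--Ma mechanism: a corner would contribute to the variance of the profit at every length scale.

\begin{lemma}\label{lem_round}
For all sufficiently small $\sigma\ne0$, we have $\omega(\sigma)\le C|\sigma|/\sqrt{\log\log(1/|\sigma|)}$.
\end{lemma}

\begin{proof}
Fix $\lambda\in(\lambda_*,\lambda_*+1)$, write $\gamma=\gamma_\lambda$, and let
\[
D(t)=\gamma(1+t)+\gamma(1-t)-2\gamma(1).
\]
By convexity, $D(t)/t$ is nonnegative and nondecreasing. Given a small $t>0$, put $m=\lfloor\frac12\log_2(1/t)\rfloor$ and $A=\sqrt{\log m}$. We use the $m$ scales $r=2^{m+1},\dots,2^{2m}$, each of which satisfies $t\le A/r\le1/2$. Let $L$ be a power of two that is large in terms of $t$ and $\lambda$. Let $F=G_\lambda(\Pc)$, attained by a cycle $\Gamma$.

\emph{Step 1: the cycle meets many squares.}
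We have $F-G_{\lambda_*}(\Pc)\le(\lambda-\lambda_*)|\Gamma|$. Since $\omega\ge0$, it follows that $\Eb|\Gamma|\ge0.45L^2$. For a dyadic square $Q$ of side $r$, let $N_Q=|\Pc\cap Q|$, and let $p_Q$ be the probability that $\Gamma$ has a vertex in $Q$. Then
\[
\Eb|\Gamma\cap Q|\le r^2p_Q+\Eb|N_Q-r^2|\le r^2p_Q+r.
\]
Hence the average of $p_Q$ at each scale is at least $0.4$.

\emph{Step 2: changing the intensity in one square.}
Let $U=G_\lambda(\Pc\cap Q)$ and $V=G_\lambda(\Pc\setminus Q)$. Let $W$ be the largest profit of a closed curve that meets $Q$ and collects prizes only from $\Pc\setminus Q$. Clearly $F\ge V$, and joining two curves gives $F\ge W+U-Cr$. If $\Gamma$ has no vertex in $Q$, then $F=V$. Otherwise, cutting gives $V\le F\le W+U+Cr$. Thus, for every configuration,
\[
F=\max\{V,W+U\}+O(r).
\]
Also, by Chebyshev's inequality for $U$, there is a constant $C_1$ such that
\begin{equation}\label{eq_hit}
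\Pb\big(V\le W+r^2\gamma(1)+C_1r\big)\ge p_Q-0.1.
\end{equation}

Let $\Eb_\mu$ denote expectation when the intensity inside $Q$ is changed to $\mu\in[1/2,3/2]$. The law of $(V,W)$ is unchanged, so Lemma~\ref{lem_g}(a) gives
\[
\Eb_\mu F=\Eb h(\mu)+O(r),\qquad h(\mu)=\max\{V,W+r^2\gamma(\mu)\}.
\]
The function $h$ is convex, so $h(1+A/r)+h(1-A/r)-2h(1)$ is nonnegative. On the event in \eqref{eq_hit}, it is at least $r^2D(A/r)-2C_1r$. The likelihood ratios of the intensities $1\pm A/r$ are $Z_Q^\pm=(1\pm A/r)^{N_Q}e^{\mp Ar}$. Setting $\psi_Q=Z_Q^++Z_Q^--2$, we obtain
\begin{equation}\label{eq_tilt}
\Eb[F\psi_Q]\ge(p_Q-0.1)\,r^2D(A/r)-Cr.
\end{equation}

\emph{Step 3: summing over scales.}
The variables $\psi_Q$ have mean zero, and those of disjoint squares are independent. For $Q'\subseteq Q$ with sides $r'\le r$, the Poisson generating function gives
\[
\Eb[\psi_Q\psi_{Q'}]=4\big(\cosh(A^2r'/r)-1\big)\le4(r'/r)^2e^{A^2}=4m(r'/r)^2.
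\]
Let $\Psi=\sum_r\sum_Qr\psi_Q$, where the inner sum is over the squares of side $r$. Then
\[
\Eb\Psi^2\le8mL^2\sum_{r'\le r}\frac{r'}r\le16m^2L^2.
\]
Since $\Var F\le\lambda^2L^2$, the Cauchy--Schwarz inequality, \eqref{eq_tilt}, and Step~1 give
\[
4\lambda mL^2\ge\Eb[F\Psi]\ge L^2\sum_r\big(0.3\,rD(A/r)-C\big)\ge mL^2\Big(0.3A\frac{D(t)}t-C\Big).
\]
Therefore $D(t)\le Ct/\sqrt{\log\log(1/t)}$. By continuity, this also holds for $\lambda=\lambda_*$, in which case
\[
\gamma(\mu)=\frac{\lambda_*\mu}2-\beta_\infty\sqrt\mu+\sqrt\mu\;\omega\big(\lambda_*(\sqrt\mu-1)\big).
\]
The first two terms are convex in $\mu$. The last is nonnegative and vanishes at $\mu=1$, so its values at $1\pm t$ are at most $D(t)$. Taking $\sigma=\lambda_*(\sqrt{1\pm t}-1)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem_equi}
Divide $\Lambda$ into $K^2$ squares of side $r=L/K$, where $K\le\log n$. With overwhelming probability, every half-tour $\Gamma$ and every square $Q$ satisfy
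\[
\Big||\Gamma\cap Q|-\frac{r^2}2\Big|\le\frac{Cr^2}{\sqrt{\log\log n}}.
\]
The same bound holds for the number of customers in $Q$ that $\Gamma$ skips.
\end{lemma}

\begin{proof}
Let $\sigma=\pm L^{-1/2}$. Apply Lemma~\ref{lem_H}, and Lemma~\ref{lem_g}(b) at $\lambda_*$ and $\lambda_*+\sigma$, with $u=\log n$. The $\lambda_*$-profit of $\Gamma$ is then at least $ng(\lambda_*)-L\log n$.

Cut $\Gamma$ into cycles $\Gamma_Q$, losing at most $CKL$ in total. Each $\Gamma_Q$ has $\lambda_*$-profit at most $r^2g(\lambda_*)+L\log n$. Hence each has $\lambda_*$-profit at least $r^2g(\lambda_*)-CL\log^3n$. Its $(\lambda_*+\sigma)$-profit is at most $r^2g(\lambda_*+\sigma)+L\log n$. Subtracting gives
\[
\sigma\big(|\Gamma\cap Q|-r^2/2\big)\le r^2\omega(\sigma)+CL\log^3n.
\]
The first claim follows from Lemma~\ref{lem_round} and $r^2\ge L^2/\log^2n$, using both signs of $\sigma$. The second follows because $|\Xc\cap Q|=r^2+O(L\log n)$ with overwhelming probability.
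\end{proof}

\section{Upper Bounds}\label{sec_upper}

We let the truck follow a half-tour and assign one skipped customer to each of its edges. Every ring is then a triangle ring. Lemma~\ref{lem_equi} will handle edges of ordinary length, but short edges need a skipped customer nearby.

\subsection{Customers That the Half-Tour Skips}

Let $R=10\delta_1+20$, and divide $\Lambda$ dyadically into cells with side in $[100R,200R)$. In each cell, fix a concentric regular pentagon of circumradius $R$. The cell is an \emph{outpost} if it contains exactly five customers, one within distance $1$ of each vertex of the pentagon.

\begin{lemma}\label{lem_outpost}
If the event of Lemma~\ref{lem_exchange}(b) holds, every half-tour skips a customer of every outpost.
\end{lemma}

\begin{proof}
After deleting any vertex of a half-tour, we can insert some customer at a cost of at most $2\delta_1$. By optimality, all detours are at most $2\delta_1$. Three consecutive vertices in one outpost would have detour at least
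\[
(4\sin36^\circ-2\sin72^\circ)R-6\ge0.44R-6>2\delta_1.
\]
Hence a half-tour that visits all five customers does so in at least three separate runs.

Orient the tour and put the origin at the center of the cell. There are three edges $u_i\to v_i$ with $\|u_i\|\ge50R$ and $\|v_i\|\le R+1$. Two of the $u_i$, say $u_1$ and $u_2$, make an angle of at most $120^\circ$. Replacing $u_1v_1$ and $u_2v_2$ by $u_1u_2$ and $v_1v_2$ gives a cycle on the same vertices. By \eqref{eq_angle}, it is shorter by at least
\[
\Delta(u_1,u_2)-4(R+1)\ge13R-4(R+1)>0,
\]
a contradiction.
\end{proof}

Next, divide $\Lambda$ dyadically into \emph{blocks} of side $b\in[\log n,2\log n)$.

\begin{lemma}\label{lem_blocks}
There are constants $\kappa\in(0,0.1]$ and $\ell_0>0$ such that, with overwhelming probability, every block contains at least $\kappa b^2$ outposts and at most $\kappa b^2$ customers whose nearest neighbor is closer than $\ell_0$.
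\end{lemma}

\begin{proof}
We work with $\Pc$. Cells are outposts independently, with probability bounded below. For small $\kappa$, the first claim therefore fails in a given block with probability at most $e^{-cb^2}$.

Two points closer than $\ell_0$ share a square in one of the four grids of mesh $2\ell_0$ with offsets in $\{0,\ell_0\}^2$. In each grid, at most $b^2/\ell_0^2$ squares meet the block. Their counts $N$ are independent, and $\Eb\exp(N\mathbf 1\{N\ge2\})\le1+C\ell_0^4$. Thus the sum of $N\mathbf 1\{N\ge2\}$ exceeds $\kappa b^2/4$ with probability at most $\exp((C\ell_0^2-\kappa/4)b^2)$. Choose $\ell_0$ small and take a union bound.
\end{proof}

\subsection{A Solution with Triangle Rings Only}

\begin{theorem}\label{thm_upper_n}
There is a constant $C_*$ such that, for large even $n$ and $C_*\sqrt{n/\log\log n}\le\alpha\le n$,
\[
\Eb[\TSPD_\alpha(\Xc_n)-\Half(\Xc_n)]\le\frac{C\sqrt n}{\alpha^3},
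\qquad
\Pb\big(\TSPD_\alpha(\Xc_n)>\Half(\Xc_n)\big)\le\frac{Cn}{\alpha^2}.
\]
\end{theorem}

\begin{proof}
We construct a solution on the events of Lemmas~\ref{lem_exchange}, \ref{lem_equi}, and~\ref{lem_blocks}. Their failure contributes negligibly, since $M\le2n$ and $\alpha\le n$.

Orient a half-tour and regard each edge as located at its tail. The \emph{delay} of an edge $x\to y$ with drone node $z$ is the cost of its ring minus $\|x-y\|$. The flight has length at most $2\|x-z\|+\|x-y\|$, and $\alpha\ge2$. Hence
\begin{equation}\label{eq_delay}
\text{delay}\le\frac{2\|x-z\|}\alpha\,\mathbf 1\Big\{\|x-y\|<\frac{4\|x-z\|}\alpha\Big\}.
\end{equation}
Call an edge \emph{short} if its length is below $\ell_0$, and \emph{long} otherwise.

\emph{Assigning the short edges.}
Let $\xi_i$ be the least radius of a disk about $X_i$ that contains an outpost of the block of $X_i$. Set $\xi_i=2b$ if the block has no outpost. In each block, call the shortest of the short edges its \emph{first} edge. If its tail is $X_i$, give it a skipped customer of the block within distance $\xi_i$. Give the other short edges distinct unassigned skipped customers of their own blocks. Lemmas~\ref{lem_outpost} and~\ref{lem_blocks} make this possible.

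\emph{Assigning the long edges.}
Let $\varepsilon=C_2/\sqrt{\log\log n}$, where $C_2$ is twice the constant in Lemma~\ref{lem_equi}. Apply that lemma with the largest power of two $K$ such that $K\varepsilon\le1/30$. Each square $Q$ of side $r=L/K$ is a union of blocks. If it contains $a_Q$ long edges and $d_Q$ unassigned skipped customers, then
\[
a_Q\ge r^2/3,\qquad|a_Q-d_Q|\le\varepsilon r^2,\qquad\sum_Q(a_Q-d_Q)=0.
\]
Route the surpluses $a_Q-d_Q$ through the grid of squares. First equalize them within each row, and then cancel them within each column. The flow across any side is at most $2K\varepsilon r^2$. By integrality of network flows, there is an integer flow with the same surpluses and at most $\lceil2K\varepsilon r^2\rceil\le r^2/12$ across each side.

The outflow from $Q$ is thus at most $a_Q$, and $Q$ can supply it from its own long edges. Consequently, the long edges can be matched to the unassigned customers so that each pair lies in the same square or in adjacent squares. In each pair, $\|x-z\|\le3r$. By \eqref{eq_delay}, no long edge is delayed when $\alpha\ge12r/\ell_0$. This holds if $C_*$ is large.

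\emph{Estimating the delays.}
For $i\ne j$, we have
\[
\Pb(\xi_i>u\mid X_i,X_j)\le Ce^{-cu^2}.
\]
Indeed, for $u<2b$, the disk of radius $u$ contains at least $cu^2-C$ cells of the block that contain neither $X_i$ nor $X_j$. Inside the block, the law of the other customers has bounded density with respect to the Poisson law, under which these cells are independent.

Split according to $u-1<\xi_i\le u$. By \eqref{eq_delay}, the expected number of delayed first edges is at most
\[
n^2\sum_{u=1}^\infty\frac{\pi(4u/\alpha)^2}n\,Ce^{-c(u-1)^2}\le\frac{Cn}{\alpha^2}.
\]
Inserting the factor $2u/\alpha$ bounds their expected total delay by $Cn/\alpha^3$.

Any other delayed edge has length and delay at most $\ell_1=8b/\alpha$, and the first edge of its block also has length at most $\ell_1$. The expected number of such pairs of customer pairs, disjoint or sharing a customer, is at most $Cnb^2\ell_1^4$. These edges contribute $Cnb^6\alpha^{-4}$ to the expected number and $Cnb^7\alpha^{-5}$ to the expected delay. Both are of smaller order than the preceding bounds.

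Since $M-H$ is at most the total delay, both claims follow after rescaling.
\end{proof}

\subsection{Fixed Drone Speed}

For fixed $\alpha$, we apply the construction in subsquares that are as large as Theorem~\ref{thm_upper_n} permits.

\begin{theorem}\label{thm_upper}
For $\alpha\ge3$,
\[
\beta_\infty\le\beta_\TSPD(\alpha)\le\beta_\infty+\frac C{\alpha\sqrt{\log\log\alpha}}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from $\Half\le\TSPD_\alpha$. For the second, we may assume that $\alpha$ is large. We use two facts from the proof of Theorem~\ref{thm_lee} in \citet{lee}, whose constants do not depend on $\alpha$. Adding one customer in the unit square raises the makespan by at most $C$. Solutions in the two parts of a bisected rectangle can be merged at a cost of at most $C$ times its diameter.

Let $T_j=\Eb\,\TSPD_\alpha(\Xc_j)$ and $m=\lfloor c_0\alpha^2\log\log\alpha\rfloor$, with $c_0=1/(2C_*^2)$. Theorem~\ref{thm_upper_n} applies to all even $j\in[m/2-1,2m]$. Together with Lemma~\ref{lem_H} and the first fact, it gives
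\[
T_j\le\beta_\infty\sqrt j+C\qquad(m/2\le j\le2m).
\]
For all other $j$, we use $T_j\le C\sqrt j$.

Take $k^2m$ customers, with $k$ a power of two, and bisect the unit square repeatedly into $k^2$ squares. The second fact gives $T_{k^2m}\le k\,\Eb T_N+Ck$, where $N$ is binomial with mean $m$. Chebyshev's inequality gives $\Pb(N\notin[m/2,2m])\le4/m$. By the Jensen and Cauchy--Schwarz inequalities, $\Eb T_N\le\beta_\infty\sqrt m+C$. Dividing by $k\sqrt m$ and letting $k\to\infty$ yields $\beta_\TSPD(\alpha)\le\beta_\infty+C/\sqrt m$.
\end{proof}

\section{Lower Bounds}\label{sec_lower}

We bound $\beta_\infty$ numerically, and then show that every finite speed incurs an additional cost.

\subsection{A Truncated Nearest-Neighbor Bound}

\citet{lee} use nearest-neighbor distances for one term of \eqref{eq_known} and the number of truck stops for the other. The two ingredients are stronger when used together.

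\begin{lemma}\label{lem_floor}
We have $0.2149<\beta_\infty\le\beta_\TSP/2\le0.4405$, where $\beta_\TSP$ is the TSP constant.
\end{lemma}

\begin{proof}
Let $Y_i$ be the sum of the distances from $X_i$ to its two nearest neighbors. A half-tour $\Gamma$ skips $n/2$ customers, so for every $u>0$,
\begin{equation}\label{eq_trunc}
2H\ge\sum_{X_i\in\Gamma}Y_i\ge\sum_{i=1}^n\min\{Y_i,u\}-\frac{un}2.
\end{equation}
As $n\to\infty$, $Y_1$ converges in law to the corresponding variable $Y$ for a planar Poisson process. Conditioning on the nearest distance gives
\[
\Pb(Y>y)=e^{-\pi y^2/4}+\int_0^{y/2}2\pi v\,e^{-\pi(y-v)^2}dv=e^{-\pi y^2}+2\pi y\big(B(y)-B(y/2)\big),
\]
where $B(y)=\int_0^ye^{-\pi v^2}dv$. Integrating, we obtain
\[
\Eb\min\{Y,u\}=\Big(\frac12+\pi u^2\Big)B(u)+(2-\pi u^2)B(u/2)+\frac u2e^{-\pi u^2}-ue^{-\pi u^2/4}.
\]
Take $u=3/\sqrt{2\pi}$. With $\Phi$ the standard normal distribution function,
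\[
B(u)=\Phi(3)-\tfrac12=0.498650\ldots,\qquad B(u/2)=\Phi(1.5)-\tfrac12=0.433192\ldots.
\]
Hence $\Eb\min\{Y,u\}>1.0283$ and $u/2<0.5985$, so \eqref{eq_trunc} gives $\beta_\infty>0.2149$.

For the upper bound, split an optimal TSP tour into two paths with $n/2$ vertices each, and close the shorter one. Finally, $\beta_\TSP\le0.8810$ by \citet{dong}.
\end{proof}

\subsection{Configurations That Force the Truck to Wait}

We now use a finer partition. Divide $\Lambda$ into equal cells of side $s\in[\delta_0/20,\delta_0/10]$, and put
\[
\rho=\frac s{100},\qquad w=\frac\rho{10^4\alpha}.
\]
Fix unit vectors $e_1,e_2,e_3$ at mutual angles of $120^\circ$. A cell is a \emph{trap} if it contains exactly five customers $x,x',z_1,z_2,z_3$, where $x$ is within $\rho$ of the center and
\[
\|x'-x\|\le w,\qquad\|z_j-x-\rho e_j\|\le\rho/100\quad(j=1,2,3).
\]
We call $xx'$ a \emph{twin edge} and the $z_j$ \emph{satellites}. The satellites make it unprofitable to visit $x$ and $x'$ on separate passes.

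\begin{lemma}\label{lem_trap}
If the event of Lemma~\ref{lem_exchange}(a) holds, there is a cycle $\Gamma^*$ with $n/2$ vertices such that
\[
M\ge\ell(\Gamma^*)+wv,
\]
where $v$ is the number of traps containing a vertex of $\Gamma^*$.
\end{lemma}

\begin{proof}
Let $\tau(\Gamma)$ count the twin edges of $\Gamma$, and define
\[
\Pi(\Gamma)=\ell(\Gamma)+w\tau(\Gamma)-4w\big(|\Gamma|-n/2\big).
\]
Consider a TSPD solution with truck cycle $\Gamma$, with $k=|\Gamma|$, and with $t$ triangle rings. Any other ring with a drone node has at least two edges, so $n-k\le t+(k-t)/2$. Equivalently, $k-t\le4(k-n/2)$. Thus at least $\tau(\Gamma)-4(k-n/2)$ twin edges form triangle rings. Such a ring costs at least $1.9\rho/\alpha$, which exceeds the length of its edge by more than $w$. The solution therefore costs at least $\Pi(\Gamma)$.

Let $\Gamma^*$ minimize $\Pi$ among cycles with at least $n/2$ vertices. Then $M\ge\Pi(\Gamma^*)$, and comparison with a half-tour gives $\ell(\Gamma^*)\le(2+3w)n$. It remains to show that $|\Gamma^*|=n/2$ and $\tau(\Gamma^*)=v$.

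If $|\Gamma^*|>n/2$, deleting a vertex with detour at least $\delta_0$ lowers $\Pi$ by at least $\delta_0-5w>0$. Hence $|\Gamma^*|=n/2$. If $\Gamma^*$ visits only part of a trap, insert a missing customer of the trap at a cost of at most $6\rho$, and then delete a vertex with detour at least $\delta_0$. This lowers $\Pi$ by at least $\delta_0-6\rho-3w>0$. Hence each trap is visited completely or not at all.

Suppose that $\Gamma^*$ visits a trap without using its twin edge, and put the origin at $x$. Removing $x$ and $x'$ leaves a path $P$ with ends $p_1,p_2$ and a path $P'$ with ends $q_1,q_2$. Either path may be a single vertex. Let
\[
\Sigma=\ell(P)+\ell(P')+\|p_1\|+\|p_2\|+\|q_1\|+\|q_2\|\le\ell(\Gamma^*)+2w.
\]
We will form closed walks through $P$, $P'$, and $x$. Each can be shortcut to a cycle, and $x'$ can be inserted next to $x$ at a cost of at most $2w$. The resulting cycle has at most five edges outside $P\cup P'$, so $\tau$ rises by at most five. By minimality, each of these walks has length at least
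\begin{equation}\label{eq_walk}
\Sigma-9w>\Sigma-\rho/1000.
\end{equation}

First, join $p_i$ to $q_j$ and join the other two ends through $x$. This walk has length $\Sigma-\Delta(p_i,q_j)$. All four ends have norm at least $0.99\rho$, and $1.98(1-\sin85^\circ)>0.007$. By \eqref{eq_angle} and \eqref{eq_walk}, every $p_i$ makes an angle above $170^\circ$ with every $q_j$.

It follows that the two ends of each path make an angle below $20^\circ$. Two satellites make an angle below $122^\circ$, so one of the paths, say $P'$, has no satellite as an end. Then $q_1$ and $q_2$ lie outside the cell and have norm at least $49\rho$. Choose a satellite $z$ within $61^\circ$ of $q_1$, and hence within $81^\circ$ of $q_2$.

If $z\in P$, combine the closed walks $(x,P,x)$ and $(z,P',z)$. The inequality
\[
\|q-z\|\le\|q\|-\frac{\langle q,z\rangle}{\|q\|}+\frac{\|z\|^2}{2\|q\|}
\]
shows that the total length is at most
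\[
\Sigma-0.99\rho(\cos61^\circ+\cos81^\circ)+\frac{(1.01\rho)^2}{49\rho}<\Sigma-\frac\rho2.
\]
If $z\in P'$, close $P'$ by the edge $q_1q_2$, and join it to $(x,P,x)$ by two copies of $zx$. By \eqref{eq_angle}, the total length is
\[
\Sigma-\Delta(q_1,q_2)+2\|z\|\le\Sigma-80\rho+3\rho.
\]
Both cases contradict \eqref{eq_walk}. Thus $\tau(\Gamma^*)=v$.
\end{proof}

\subsection{The Cubic Lower Bound}

The truck could still avoid waiting by avoiding the traps. We show that this is also costly, because traps are cheap places to collect customers.

\begin{theorem}\label{thm_lower}
For large even $n$ and $1\le\alpha\le n$,
\[
\Eb[\TSPD_\alpha(\Xc_n)-\Half(\Xc_n)]\ge\frac{c\sqrt n}{\alpha^3},
\qquad
\Pb\big(\TSPD_\alpha(\Xc_n)=\Half(\Xc_n)\big)\le\frac{C\alpha^2}n.
\]
In particular, $\beta_\TSPD(\alpha)\ge\beta_\infty+c\alpha^{-3}$ for every $\alpha\ge1$.
\end{theorem}

\begin{proof}
Let $J$ be the number of traps. A given cell is a trap with probability $p\ge c\rho^8w^2$. By the multinomial formula, two given cells are both traps with probability $(1+O(1/n))p^2$. Hence
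\begin{equation}\label{eq_J}
\Eb J\ge\frac{cn}{\alpha^2},\qquad\Var J\le\Eb J+\frac{C(\Eb J)^2}n.
\end{equation}

Let $\Xc'$ be the set of customers outside traps. It determines $J=(n-|\Xc'|)/5$. The law of $\Xc$ is invariant under permuting the contents of the cells. Therefore, given $\Xc'$, the traps form a uniformly random $J$-subset of the cells containing no point of $\Xc'$.

Call a point of $\Xc'$ \emph{solitary} if its cell has a right-hand neighbor and these two cells contain no other point of $\Xc'$. Let $\Ec'$ be the event that at least $0.9n$ points are solitary. The corresponding count for $\Xc$ is no larger, has mean at least $(1-2s^2-s/L)n\ge0.97n$, and changes by at most six when one customer moves. Thus $\Ec'$ holds with overwhelming probability.

Put $\theta=s^2/4$. On $\Ec'$, let $\Gamma'$ be a shortest cycle through $n/2-\lfloor\theta J\rfloor$ points of $\Xc'$, chosen as a function of $\Xc'$. It has at least $n/4$ solitary vertices. Their right-hand cells are distinct and contain no point of $\Xc'$. Let $J'$ count the traps among these cells. There are $n/s^2$ cells in all, so given $\Xc'$, the variable $J'$ is hypergeometric with mean at least $\theta J$. It is at most $J$, and its variance is at most its mean. For $J\ge1$, it follows that
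\begin{equation}\label{eq_hyper}
\Pb(J'\ge\theta J/2\mid\Xc')\ge\max\Big\{\frac\theta2,\ 1-\frac4{\theta J}\Big\}.
\end{equation}

Let $\Ec$ be the intersection of $\Ec'$, the event $J'\ge\theta J/2$, and the event of Lemma~\ref{lem_exchange}(a). We claim that
\begin{equation}\label{eq_gap}
M-H\ge w\theta J/5\qquad\text{on }\Ec.
\end{equation}
Take $\Gamma^*$ and $v$ from Lemma~\ref{lem_trap}. If $5v>\theta J$, the claim follows from $\ell(\Gamma^*)\ge H$.

Otherwise, $\Gamma^*$ has at least $n/2-\lfloor\theta J\rfloor$ vertices in $\Xc'$, so $M\ge\ell(\Gamma^*)\ge\ell(\Gamma')$. Insert into $\Gamma'$ all five customers of each of the $J'$ adjacent traps. Each trap costs at most $2\sqrt5s+12\rho\le\delta_0/2$. The new cycle has length at most $3n$ and at least $n/2+3J'$ vertices. By Lemma~\ref{lem_exchange}(a), we can delete vertices until $n/2$ remain, saving at least $\delta_0$ each time. Hence
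\[
H\le\ell(\Gamma')+\frac{\delta_0J'}2-3\delta_0J'\le M-\delta_0\theta J,
\]
which proves \eqref{eq_gap}.

By \eqref{eq_hyper} and \eqref{eq_gap},
\[
\Eb[M-H]\ge\frac{w\theta}5\Big(\frac\theta2\,\Eb J-O(n^{-2})\Big)\ge\frac{cn}{\alpha^3},
\]
where the last step uses \eqref{eq_J} and $\alpha\le n$. Similarly,
\[
\Pb(M=H)\le\Pb\Big(J<\frac{\Eb J}2\Big)+\frac8{\theta\,\Eb J}+O(n^{-2})\le\frac{C\alpha^2}n.
\]
Rescaling proves the two displayed claims, and letting $n\to\infty$ proves the last.
\end{proof}

\section{Consequences}\label{sec_conseq}

Theorems~\ref{thm_upper} and~\ref{thm_lower} prove \eqref{eq_main}, and Theorems~\ref{thm_upper_n} and~\ref{thm_lower} prove \eqref{eq_sharp}. We record two further consequences.

\subsection{The Saturation Speed}

On a fixed instance, $\TSPD_\alpha$ is continuous and nonincreasing in $\alpha$, and it equals $\Half$ for large $\alpha$. Let $\alpha_n^*$ be the least $\alpha\ge1$ with $\TSPD_\alpha(\Xc_n)=\Half(\Xc_n)$.

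\begin{theorem}\label{thm_sat}
For every $a>0$ and all sufficiently large even $n$,
\[
\Pb(\alpha_n^*\le a\sqrt n)\le Ca^2,\qquad\Pb(\alpha_n^*>a\sqrt n)\le C/a^2.
\]
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm_lower} and~\ref{thm_upper_n} with $\alpha=a\sqrt n$.
\end{proof}

\subsection{Numerical Bounds and the Mixed Model}

\citet{lee} also consider a rectilinear truck with a Euclidean drone. Inequality \eqref{eq_trunc} holds for any truck norm. An $\ell_1$-ball of radius $r$ has area $2r^2$, so the limiting nearest-neighbor distances are multiplied in law by $\sqrt{\pi/2}$. The mixed-model constant therefore exceeds $0.2149\sqrt{\pi/2}>0.2693$ at every speed. We claim only this bound for the mixed model, since the trap argument uses Euclidean angles.

Table~\ref{tbl} compares the numerical bounds. The new lower bounds also exceed $5/(4(\alpha+2))$ when $\alpha\ge3.82$ in the Euclidean model and when $\alpha\ge2.65$ in the mixed model.

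\begin{table}[ht]
\centering
\caption{Bounds on $\lim_{\alpha\to\infty}\beta_\TSPD(\alpha)$. The value in parentheses is the Monte Carlo upper bound of \citet{lee} at $\alpha=3$.}
\label{tbl}
\begin{tabular}{lcc}
\toprule
& \citet{lee} & This paper\\
\midrule
Euclidean model, lower bound & 0.1468 & 0.2149\\
Euclidean model, upper bound & 0.7071 (0.5616) & 0.4405\\
Mixed model, lower bound & 0.1839 & 0.2693\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec_end}

In the Euclidean model, the TSPD constant decreases to the half-tour constant as the drone becomes faster, and it never reaches that value. Close pairs of customers cost at least a multiple of $\alpha^{-3}$. The multiple we obtain is too small to be of numerical use, but its order is exact in the range of Theorem~\ref{thm_upper_n}. These conclusions depend on the rule that a flight joins two distinct truck stops. If repeated flights from one stop are allowed, the truck need not visit half of the customers.

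We have not closed the gap in \eqref{eq_main}. The loss in the upper bound comes from joining subsquares, whose size is limited by the slow rate in Lemma~\ref{lem_equi}. Stronger equidistribution estimates for the half-tour would permit larger subsquares. We conjecture that $\beta_\TSPD(\alpha)-\beta_\infty=\Theta(\alpha^{-3})$.

\end{document}
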